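# Asymptotic normality in the double sparse model: sufficient and necessary signal conditions for nearly isometric designs and sub-Gaussian noise

Claude

*Autonomous unpublished manuscript*

**Abstract.** Liu, Li, Zhang and Yin showed that a hard thresholding estimator in the double sparse linear model has the limit law of the oracle least squares estimator when the signal permits exact support recovery. We study how far their signal conditions can be lowered for this limit law. With $s$ active groups of size $d$ and $K=ss_0\to\infty$ active coefficients, the critical size of a coefficient is
$$\frac{\sigma}{\sqrt n}\Big\{\sqrt{2\log(sd/\sqrt K)}+\sqrt{\log K}\Big\}.$$
Above $1+\epsilon$ times this level, a thresholding estimator matches the oracle in each linear contrast. This holds for every sub-Gaussian noise vector and every fixed design whose restricted isometry constant is a small multiple of $\epsilon^2$, given a group-wise signal condition and at most $e^K$ groups. Below $1-\epsilon$ times this level, if $d/s_0\to\infty$, there is a design with arbitrarily small isometry constant on which one given nonzero coefficient has no uniformly $\sqrt n$-consistent estimator. The errors in this example are independent, with unknown and non-identical sub-Gaussian laws. The critical level is smaller than the exact recovery threshold by a factor of up to $\sqrt2$. We also prove a group-wise lower bound, and show that both lower bounds persist up to constants for Gaussian noise.

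## 1 Introduction

Suppose that we observe
$$Y=X\beta^*+\sigma\xi\in\mathbb R^n .$$
The design $X\in\mathbb R^{n\times p}$ is fixed, with columns of norm $\sqrt n$. The noise is 1-sub-Gaussian, meaning that $\mathbf E e^{v^\top\xi}\le e^{\|v\|_2^2/2}$ for all $v$. The $p=md$ coefficients form groups $G_1,\dots,G_m$ of size $d$. For integers $s\le m$ and $s_0\le d$, the space $\Theta(s,s_0)$ contains the vectors with at most $s$ nonzero groups and at most $K=ss_0$ nonzero entries. With $\sigma_n=\sigma/\sqrt n$, we put
$$\Theta(s,s_0,a,b)=\Big\{\beta\in\Theta(s,s_0):\ \min_{\beta_i\ne0}|\beta_i|\ge a\sigma_n,\ \min_{\beta_{G_j}\ne0}\|\beta_{G_j}\|_2\ge b\sigma_n\Big\}.$$

Let $\tilde\beta^*$ be the oracle estimator, that is, least squares on the true support. We call $\hat\beta$ *oracle equivalent* if
$$g^\top(\hat\beta-\tilde\beta^*)=o_P(\sigma_n)\quad\text{for every deterministic sequence of unit vectors }g. \tag{1}$$
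The vectors $g$ may depend on $X$ and $\beta^*$. Property (1) is what transfers the asymptotic normality of the oracle to a feasible estimator. We ask which values of $a$ and $b$ allow it.

### 1.1 Related work

**Double sparse model.** Minimax estimation was studied by Cai, Zhang and Zhou [4] for the sparse group Lasso, and by Zhang et al. [21] for double sparse iterative hard thresholding (IHT). The closest work to ours is Liu et al. [15]. Under a restricted isometry condition with any constant $\delta<1$, they prove exact recovery and (1) when
$$a^2\gtrsim \frac{\log m}{s_0}+\log(sd),\qquad b^2\gtrsim\log m+s_0\log(sd). \tag{2}$$
Their lower bounds concern support recovery and impose one signal condition at a time. Their Table 1 records no lower bound for asymptotic normality.

**Support recovery.** Oracle limit laws are usually obtained by first recovering the support [11, 16]. For $K$-sparse Gaussian means, exact recovery requires signals of size about $\sqrt{2\log p}+\sqrt{2\log K}$ [2, 3]. Ndaoud showed that the oracle's $\ell_2$ risk is already attainable near $\sqrt{2\log(p/K)}$ [17], also under restricted isometry [18]. Such a risk bound does not yield (1).

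**Inference without signal conditions.** Debiased estimators [4, 19, 20] need no minimum signal. They require sparsity below roughly $\sqrt n$, or additional structure such as a Gaussian design [12]. Limits of this approach appear in [5], and related limits for sup-norm estimation in [8]. These results do not identify the signal strength at which the obstruction disappears.

This leaves the following questions.

> Is a signal condition necessary for asymptotic normality under restricted isometry? If it is, must it be strong enough for exact recovery?

### 1.2 Main contribution

Define
$$\Psi(N,k)=\sqrt{2\log(N/\sqrt k)}+\sqrt{\log k},\qquad a_*=\Psi(sd,K),\qquad b_*=\Psi(m,s),$$
and $Q=\log(md)+\sqrt{s_0/s}$. Note that $2\log(sd)\le a_*^2\le4\log(sd)$.

1. Let $K\to\infty$, $\log m\le K$ and $\delta\le\epsilon^2/1280$. A two-stage IHT estimator satisfies (1) when $a\ge(1+\epsilon)a_*$ and $b\ge C_\epsilon\sqrt Q$. This range includes signals for which exact recovery is impossible. We use no incoherence condition, sample splitting or independence of the errors.

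2. Let $K\to\infty$ and $d/s_0\to\infty$. If $a\le(1-\epsilon)a_*$, an explicit nearly isometric design rules out $\sqrt n$-consistency for a single coefficient over the class of independent sub-Gaussian errors. This holds for every estimator and every $b$.

3. If $s\to\infty$ and $m/s\to\infty$, the same conclusion holds when $a\vee b\le(1-\epsilon)b_*$. With smaller constants, both lower bounds hold for Gaussian noise and designs with bounded entries.

| | Sufficient in [15], any $\delta<1$ | Sufficient here, small $\delta$ | Necessary here |
|---|---|---|---|
| Element-wise | $a^2\gtrsim s_0^{-1}\log m+\log(sd)$ | $a\ge(1+\epsilon)a_*$ | $a>(1-\epsilon)a_*$ |
| Group-wise | $b^2\gtrsim\log m+s_0\log(sd)$ | $b^2\ge C_\epsilon^2 Q$ | $a\vee b>(1-\epsilon)b_*$ |

*Table 1. Signal conditions for (1) over restricted isometry designs, under the assumptions listed above.*

The main tool is Lemma 1. It shows that the excess of a sub-Gaussian vector over high thresholds is again sub-Gaussian, whatever the dependence between its coordinates. This lets us carry a sub-Gaussian bound through iterations that keep making selection errors.

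### 1.3 Organization

Section 2 gives the estimator and its guarantee, Section 3 the lower bounds, and Section 4 the remaining questions. Appendices A and B prove the theorems, using the lemmas of Appendices C and D.

### 1.4 Notations and preliminaries

We index coordinates by $i\in[p]$, or by $(i,j)$ for entry $i$ of group $j$. The vector $v_A$ equals $v$ on $A$ and zero elsewhere. The family $\mathcal S(s,s_0)$ consists of the supports of vectors in $\Theta(s,s_0)$. We write $L=\log(sd)$.

**Definition 1 (DSRIP, as in [15]).** The design satisfies $\mathrm{DSRIP}(s',s_0,\delta)$ if
$$(1-\delta)\|v\|_2^2\le\|Xv\|_2^2/n\le(1+\delta)\|v\|_2^2\quad\text{for all }v\in\Theta(s',s_0).$$

## 2 A double sparse IHT algorithm and oracle equivalence

Write $\mathcal H(\beta)=\beta+X^\top(Y-X\beta)/n$ for the gradient step.

### 2.1 First stage: a rough estimator

The first stage is model-based IHT [1]. Starting from zero, replace the current vector $\beta$ by a nearest point of $\Theta(s,s_0)$ to $\mathcal H(\beta)$. This projection takes polynomial time by dynamic programming over the groups. Stop after $T_0=\lceil\log_2(2+\|Y\|_2/\sigma)\rceil$ steps and call the result $\tilde\beta^0$.

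**Proposition 1.** Assume $\mathrm{DSRIP}(8s,s_0,1/4)$ and $\log m\le K$. If $K$ exceeds an absolute constant, then $\|\tilde\beta^0-\tilde\beta^*\|_2\le(sd)^2\sigma_n$ with probability at least $1-2/p$.

### 2.2 Second stage: oracle equivalence

The operator $\mathcal T_{\lambda,\gamma}$ first deletes the entries of modulus below $\lambda$. It then deletes the groups whose remaining norm is below $\gamma$. This is the operator of [21] with its two thresholds chosen separately. As in [18], we let the thresholds decrease geometrically.

Fix $\epsilon\in(0,1)$ and set
$$\mu=\sqrt{2\log(sd/\sqrt K)}+\frac\epsilon2\sqrt L,\qquad \mu_g=C_g\sqrt Q,\qquad E_t=2^{-t}(sd)^2,$$
$$\lambda_t=\mu\vee\frac{E_t}{8\sqrt K},\qquad\gamma_t=\mu_g\vee\frac{E_t}{8\sqrt s}.$$
With $T=\lceil3\log_2(sd)\rceil+1$, compute
$$\tilde\beta^{t+1}=\mathcal T_{\sigma_n\lambda_t,\,\sigma_n\gamma_t}\big(\mathcal H(\tilde\beta^t)\big),\qquad 0\le t<T.$$

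**Theorem 1 (Oracle equivalence).** There are constants $C_g,C_b,K_0$, depending only on $\epsilon$, with the following property. Assume $K\ge K_0$, $\log m\le K$, and $\mathrm{DSRIP}(8s,s_0,\delta)$ with $\delta\le\epsilon^2/1280$. Let $\xi$ be any 1-sub-Gaussian vector, and let $\beta^*\in\Theta(s,s_0,a,b)$ with
$$a\ge(1+\epsilon)a_*,\qquad b\ge C_b\sqrt Q.$$
Then, for each unit vector $g\in\mathbb R^p$, the following hold with probability at least $1-(sd)^{-\epsilon^2/300}$.

1. The contrast satisfies $|g^\top(\tilde\beta^T-\tilde\beta^*)|\le\sigma_n(sd)^{-\epsilon^2/300}$.
2. The vectors $\tilde\beta^T$ and $\beta^*$ have the same nonzero groups, and their supports differ in at most $\sqrt K$ entries.

Slutsky's lemma gives the next statement.

**Corollary 1 (Asymptotic normality).** Under these assumptions, as $K\to\infty$, every limit law of $g^\top(\tilde\beta^*-\beta^*)/\sigma_n$ is also the limit law of $g^\top(\tilde\beta^T-\beta^*)/\sigma_n$. In particular, the normal limit of [15, Theorem 3] holds under the noise and leverage assumptions of that theorem.

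**Remark 1 (Meaning of $a_*$).** The first term of $a_*$ keeps the number of false selections in the active groups below $\sqrt K$. The second does the same for omissions. A bound on the number of errors is not enough for (1), since it only bounds the $\ell_2$ distance to the oracle by about $K^{1/4}\sigma_n$. One must also show that the design cannot steer the errors into a prescribed direction.

**Remark 2 (Comparison with exact recovery).** Let $z(x)$ be the upper $x$-quantile of $N(0,1)$. By [3, Corollary 2], locating $k$ shifted Gaussian means among $N$ fails with probability at least $(1-1/e)^2$ when the shift is below $z(1/(N-k))+z(1/k)$. Apply this to an orthogonal design and the coordinates $\mathcal J$ of Section 3.1. For any $b$, exact recovery then needs
$$a\ge(1-o(1))\big\{\sqrt{2\log(sd)}+\sqrt{2\log K}\big\}.$$
The ratio of this level to $a_*$ is bounded away from one when $L=O(\log K)$. It tends to $\sqrt2$ when $d/s_0=K^{o(1)}$.

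**Remark 3 (Ordinary sparsity).** If $m=s=1$, the group-wise step and the condition on $b$ can be dropped, along with the parts of the proof that concern groups. Theorems 1 and 2 then give the threshold $\Psi(p,K)$ for $K$-sparse regression with a small restricted isometry constant.

## 3 Minimax lower bounds for estimating one coefficient

All our examples use the same form of design. Let $\circ$ denote the coordinate $(1,1)$, and let $f_1,\dots,f_p$ be the first $p$ standard basis vectors of $\mathbb R^n$, where $n\ge p$. For a set $\mathcal J$ of coordinates other than $\circ$, define the columns
$$X_i=\begin{cases}\sqrt n\,\big(\sqrt{1-\rho^2}\,f_i+\rho f_\circ\big),&i\in\mathcal J,\\ \sqrt n\,f_i,&i\notin\mathcal J.\end{cases} \tag{3}$$

Estimating $\beta^*_\circ$ then requires estimating the sum of the coefficients in $\mathcal J$. That functional has been studied without a signal condition in [6, 9]. The idea of trading sparse signals against an unknown noise law appears in [10].

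Let $\mathcal N$ be the class of noise laws with independent, centered, 1-sub-Gaussian coordinates of equal variance. The coordinates need not be identically distributed. Define
$$\mathcal R(M)=\inf_{\hat T}\ \sup_{\substack{\beta^*\in\Theta(s,s_0,a,b)\\ \beta^*_\circ\ne0}}\ \sup_{\mathcal N}\ \mathbf P\big(|\hat T-\beta_\circ^*|\ge M\sigma_n\big),$$
where the infimum is over all estimators.

### 3.1 How element-wise signal strength affects normality

Call the first coordinate of each of the first $\lceil s/2\rceil$ groups an *anchor*. Large anchors satisfy any group-wise condition. Let $\mathcal J$ consist of the other coordinates of these groups, and put
$$N=|\mathcal J|=\lceil s/2\rceil(d-1),\qquad k=\lfloor K/3\rfloor,\qquad\rho=\frac{\delta}{12\sqrt K}.$$

**Theorem 2 (Necessity of the element-wise condition).** Fix $\epsilon,\delta\in(0,1)$, and let $K\to\infty$ and $d/s_0\to\infty$. The design (3) satisfies $\mathrm{DSRIP}(8s,s_0,\delta)$. If $a\le(1-\epsilon)a_*$, then for every sequence $b$,
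$$\liminf\ \mathcal R\big(\{K\wedge(d/s_0)\}^{\epsilon/20}\big)\ge\tfrac12 .$$

Under the noise laws used in the proof, the oracle is asymptotically normal in every contrast on its support. The failure is therefore a cost of not knowing the support. Together, Theorems 1 and 2 identify $a_*$, including its constant, in the limit of small $\delta$.

### 3.2 How group-wise signal strength affects normality

Now take
$$\mathcal J=\{(1,j):2\le j\le m\},\qquad N=m-1,\qquad k=s-1,\qquad \rho=\frac{\delta}{12\sqrt s}.$$

**Theorem 3 (Necessity of a group-wise condition).** Fix $\epsilon,\delta\in(0,1)$, and let $s\to\infty$ and $m/s\to\infty$. The design (3) satisfies $\mathrm{DSRIP}(8s,s_0,\delta)$. If $a\vee b\le(1-\epsilon)b_*$, then
$$\liminf\ \mathcal R\big(\{s\wedge(m/s)\}^{\epsilon/20}\big)\ge\tfrac12 .$$

Replacing $b$ by $a\vee b$ does not change the parameter space, and $a_*\vee b_*\ge\sqrt{\log(md)}$. So when both theorems apply and $s_0\le s\log^2(md)$, the group-wise condition of Theorem 1 is optimal up to a constant factor.

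### 3.3 Gaussian noise

The design (3) has high leverage, and the errors in Theorems 2 and 3 are not Gaussian. The necessary orders of magnitude depend on neither feature.

**Theorem 4.** Let $\xi\sim N(0,I_n)$, and let $n\ge p$ be a power of two. In (3), take for $f_i$ orthonormal columns of a scaled Hadamard matrix, so that all entries of $X$ are at most $\sqrt2$ in modulus. Theorems 2 and 3 then hold for this single noise law, with $1-\epsilon$ replaced by $10^{-3}$ and the exponent $\epsilon/20$ replaced by $1/20$.

For $n\gg K^3$, these designs satisfy the leverage condition of [15, Theorem 3].

## 4 Conclusion and discussion

For nearly isometric designs and sub-Gaussian noise, the oracle limit law needs a signal condition but does not need exact recovery. Under the assumptions above, it becomes attainable at the level where about $\sqrt K$ selection errors remain.

Several questions are not settled here. We do not obtain the exact constant for a fixed $\delta$, for Gaussian or identically distributed errors, or for the group-wise condition. We do not know whether the term $\sqrt{s_0/s}$ in $Q$ is needed. The estimator also uses $\sigma$, $s$ and $s_0$, and we have not studied adaptation to them.

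## Appendix A. Proof of oracle equivalence

### A.1 Abbreviations and preliminaries

Put $\mathsf X=X/\sqrt n$ and $\mathsf Y=Y/\sigma$. Let $\theta,\tilde\theta,\theta^t$ denote $\beta^*,\tilde\beta^*,\tilde\beta^t$ divided by $\sigma_n$, so that $\mathsf Y=\mathsf X\theta+\xi$. Unmarked norms are Euclidean.

Let $S$ be the support of $\theta$ and $\mathcal I$ the union of its nonzero groups. Define
$$\|v\|_{(K)}=\max\{\|v_A\|:A\subset\mathcal I,\ |A|\le K\}.$$
For $\Phi=\mathsf X^\top\mathsf X-I$, the DSRIP condition gives
$$\|(\Phi v)_A\|\le\delta\|v\|\quad\text{if } v\in\Theta(4s,s_0)\text{ and }A\in\mathcal S(4s,s_0). \tag{4}$$

A random variable $U$ has *type* $(\eta,\kappa)$ if $\log\mathbf Ee^{zU}\le\eta|z|+\kappa^2z^2/2$ for all real $z$. Types add under summation, whatever the dependence. This follows from Hölder's inequality with exponents $(\kappa_1+\kappa_2)/\kappa_1$ and $(\kappa_1+\kappa_2)/\kappa_2$.

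Let $P_S$ be the projection onto the span of the columns in $S$, and set
$$\zeta=\tilde\theta-\theta+\mathsf X^\top(I-P_S)\xi.$$
Then $v^\top\zeta$ is the inner product of $\xi$ with
$$\mathsf X_S(\mathsf X_S^\top\mathsf X_S)^{-1}v_S+(I-P_S)\mathsf Xv_{S^c}.$$
The two summands are orthogonal. Hence, for $\delta\le1/2$ and every unit $v\in\Theta(s,s_0)$, the variable $v^\top\zeta$ has type $(0,1+\delta)$.

We use the constants
$$w=\frac{\epsilon\sqrt L}4,\qquad R=\frac8\epsilon,\qquad\kappa=1+5R\delta,\qquad\varrho=e^{-w^2/8}=(sd)^{-\epsilon^2/128}.$$
Let $\ell_i=\sqrt{\log K}$ for $i\in S$ and $\ell_i=\sqrt{2\log(sd/\sqrt K)}$ for $i\notin S$, and put $\tau_i=\ell_i+w$. The assumptions of Theorem 1 give $\sqrt L\le\mu\le Rw$, $\delta\le1/(20R^2)$, $\kappa\le2$, and
$$\mu=\tau_i+w\quad(i\notin S),\qquad|\theta_i|\ge\mu+\tau_i+w\quad(i\in S). \tag{5}$$
Since $L\ge\log K$ and $L\le Q\le2K+L$, the ratio $Q/(KL)$ is arbitrarily small when $K_0$ is large.

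For large $K_0$ we also have $\tau_i\ge1+\kappa^2$ and $\kappa(\ell_i+w/2)\le\ell_i+3w/4\le\tau_i-1$. The numbers
$$\pi_i=2\exp\{-(\tau_i-1)^2/(2\kappa^2)\}$$
therefore satisfy
$$\pi_i\le\frac{2\varrho}{\sqrt K}\ \ (\text{all }i),\qquad\pi_i\le\frac{2\varrho\sqrt K}{sd}\ \ (i\notin S),\qquad\sum_{i\in\mathcal I}\pi_i\le4\varrho\sqrt K. \tag{6}$$
Separating the $K$ largest entries of $v_{\mathcal I}$ from the rest gives
$$\sum_{i\in\mathcal I}|v_i|\pi_i\le6\varrho\|v\|_{(K)}. \tag{7}$$

### A.2 Proof of Proposition 1

Let $\theta'$ and $\theta''$ be successive rescaled iterates of the first stage. Put $Z=\mathsf X^\top\xi$, $u=\theta+Z-\Phi(\theta'-\theta)$ and $A=S\cup\operatorname{supp}\theta''$. By the definition of the projection, $\|\theta''-u_A\|\le\|\theta-u_A\|$. With (4), this yields
$$\|\theta''-\theta\|\le\tfrac12\|\theta'-\theta\|+2\sqrt{2K}\|Z\|_\infty .$$
We also have $\|\tilde\theta\|\le2\|\mathsf Y\|$ and $\|\tilde\theta-\theta\|\le2\sqrt K\|Z\|_\infty$. Iterating $T_0$ times gives
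$$\|\theta^0-\tilde\theta\|\le2+9\sqrt K\|Z\|_\infty.$$
With probability at least $1-2/p$, we have $\|Z\|_\infty\le2\sqrt{\log p}\le2\sqrt{2sd}$. Since $K\le sd$, the claim follows. ∎

### A.3 Proof of Theorem 1

We split $\theta^t-\tilde\theta=\alpha^t+\omega^t$ into a sub-Gaussian part and a geometrically decreasing part, starting from $\alpha^0=0$. Given $\alpha^t$, put
$$V^t=\zeta-\Phi\alpha^t,\qquad W^t=-\Phi\omega^t.$$
The rescaled gradient step is $u^t=\theta+V^t+W^t$. Let $x^t$ be $u^t$ after element-wise thresholding at $\lambda_t$. Define
$$B^t=\{i:|V_i^t|>\tau_i\},\qquad e_i^t=(|V^t_i|-\tau_i)_+\,\mathbf 1\{i\in\mathcal I,\ |B^t\cap\mathcal I|\le K\}. \tag{8}$$
Let $D^t=x^t_{\mathcal I}-u^t_S$, and obtain $\bar D^t$ by clipping each $D^t_i$ to $[-Re_i^t,Re_i^t]$. Finally, set
$$\alpha^{t+1}=-(\Phi\alpha^t)_S+\bar D^t.$$
These definitions apply on the whole probability space, so no conditioning is involved in Step 1.

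**Step 1 (The sub-Gaussian part).** We prove by induction that, whenever $\|v\|_{(K)}\le1$,
$$v^\top\alpha^t\text{ has type }(12R\varrho,4R)\quad\text{and}\quad\mathbf E|v^\top\alpha^t|\le12R\varrho. \tag{9}$$
The case $t=0$ is trivial. Suppose that (9) holds at $t$.

For a unit vector $v\in\Theta(s,s_0)$, (4) gives $\|\Phi v\|_{(K)}\le\delta$. Thus $v^\top V^t$ has type $(12R\varrho\delta,\ 1+\delta+4R\delta)$, and hence type $(1,\kappa)$. Lemmas 1 and 2 therefore apply to $V^t$.

Now let $\|v\|_{(K)}\le1$. Since $|\bar D_i^t|\le Re_i^t$, Lemma 1 and (7) show that $v^\top\bar D^t$ has type $(6R\varrho,2R)$ and that $\mathbf E|v^\top\bar D^t|\le6R\varrho$. The remaining term is
$$v^\top(\Phi\alpha^t)_S=(\Phi v_S)^\top\alpha^t,\qquad\text{where }\|\Phi v_S\|_{(K)}\le\delta\le1/2.$$
Adding the two contributions proves (9) at $t+1$.

From now on, assume the conclusion of Proposition 1, and properties (G1)–(G3) of Lemma 2 for all $t<T$. This event has probability at least $1-(6T+2)\varrho$. On it, we prove by induction that
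$$\omega^t\in\Theta(4s,s_0),\qquad\|\omega^t\|\le E_t. \tag{10}$$
Proposition 1 gives the case $t=0$. Suppose that (10) holds at $t<T$, and drop the index $t$. By (4), $\|W_A\|\le\delta E$ for every $A\in\mathcal S(4s,s_0)$.

Call $i$ *misplaced* if either $i\notin S$ and $|u_i|\ge\mu$, or $i\in S$ and $|u_i|<\mu$. By (5), a misplaced index satisfies
$$(|V_i|-\tau_i)_++|W_i|\ge w\vee\frac{|u_i|}R. \tag{11}$$
For $i\notin S$, this uses $|u_i|-\tau_i\ge|u_i|w/\mu$. For $i\in S$, it uses $|V_i|+|W_i|\ge|\theta_i|-\mu$.

**Step 2 (Inactive groups).** We adapt the counting argument of [15, 21]. Let $F=\operatorname{supp}\theta^{t+1}\setminus\mathcal I$, and suppose that $F$ is nonempty. List it group by group. Let $A$ be the longest initial segment belonging to $\mathcal S(s,s_0)$, and let $q$ be the number of groups that $A$ meets.

If $q\ge2$, then $A$ contains all retained entries of $q-1$ groups. If $q=1$, it contains either all retained entries of one group or $K$ entries. Since $\sqrt K\mu\ge\mu_g$ for large $K_0$, in both cases $\|u_A\|\ge\sqrt q\,\mu_g/2$.

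Apply (11) on $A\setminus B$ and (G2) on $A\cap B$. This gives
$$\|u_A\|\le\|V_{A\cap B}\|+R\|W_A\|\le\sqrt q\,\mu_g/4+R\delta E .$$
Hence $\|u_A\|\le2R\delta E<E/8$.

If $A\ne F$, then $A$ contains $K$ entries or all retained entries of $s$ groups. Either possibility forces $\|u_A\|\ge E/8$, a contradiction. We conclude that
$$F\in\mathcal S(s,s_0),\qquad\|u_F\|\le2R\delta E. \tag{12}$$

**Step 3 (Entries of active groups).** Fewer than $K$ indices of $\mathcal I\setminus(S\cup B)$ survive the element-wise threshold. Otherwise, by (11), a set $A$ of $K$ such indices would satisfy $E/8\le\|u_A\|\le R\delta E$. Together with (G1), this shows that $S\cup\operatorname{supp}x_{\mathcal I}$ has at most $3K$ elements.

If $D_i\ne0$, then $|D_i|=|u_i|$. Moreover, either $i$ is misplaced, or $i\in S$ and $\mu\le|u_i|<\lambda=E/(8\sqrt K)$. By (11) and (G1),
$$|D_i-\bar D_i|\le R|W_i|+\frac{E}{8\sqrt K}\mathbf 1\{i\in S\}.$$
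Summing over the support of $D$ gives
$$\|D-\bar D\|\le(R\delta+1/8)E. \tag{13}$$

**Step 4 (Deleted active groups).** Let $O$ be the union of the active groups with $\|x_{G_j}\|<\gamma$. We claim that
$$\|x_O\|\le\{(R+1)\delta+1/8\}E. \tag{14}$$
If $\gamma=E/(8\sqrt s)$, this is immediate.

Otherwise $\gamma=\mu_g$. Take the set $A_j$ of (G3). If $i\in A_j$ and $|u_i|<\mu$, then $|W_i|\ge w$. It follows that $|u_i-x_i|\le R|W_i|+E/(8\sqrt K)$ for all $i\in A_j$. By (G3),
$$2\mu_g\le\|x_{G_j}\|+(R+1)\|W_{A_j}\|+\frac E8\sqrt{|A_j|/K}.$$
A deleted group therefore satisfies
$$\|x_{G_j}\|<\mu_g\le(R+1)\|W_{A_j}\|+\frac E8\sqrt{|A_j|/K}. \tag{15}$$
The sets $A_j$ are disjoint subsets of $S$, so Minkowski's inequality gives (14).

**Step 5 (Conclusion).** We have $\theta^{t+1}=u_S+D-x_O+u_F$ and $u_S=\tilde\theta-(\Phi\alpha)_S+W_S$. Hence
$$\omega^{t+1}=W_S+(D-\bar D)-x_O+u_F.$$
This vector has at most $4K$ nonzero entries, in at most $2s$ groups. By (12)–(14), its norm is at most $\{(4R+2)\delta+1/4\}E\le E/2$. This proves (10) at $t+1$.

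In particular, $\|\omega^T\|\le1/(sd)$. By (9) and Markov's inequality,
$$\mathbf P\Big(|g^\top(\theta^T-\tilde\theta)|>\sqrt\varrho+\frac1{sd}\Big)\le12R\sqrt\varrho+(6T+2)\varrho .$$
Since $\sqrt\varrho=(sd)^{-\epsilon^2/256}$, the first assertion follows for large $K_0$.

In the last iteration $E\le1/(sd)$, so $\lambda=\mu$ and $\gamma=\mu_g$. Then (12) forces $F=\emptyset$, and (15) forces $O=\emptyset$. By (11), every misplaced index in $\mathcal I$ lies in $B$. Property (G1) now gives the second assertion on the same event. ∎

## Appendix B. Proof of the minimax lower bounds

### B.1 The isometry condition

Let $\bar k=K$ in Section 3.1 and $\bar k=s$ in Section 3.2. A vector $v\in\Theta(8s,s_0)$ has at most $8\bar k$ nonzero entries in $\mathcal J$. Therefore
$$\Big\|\mathsf Xv-\sum_iv_if_i\Big\|\le\big(\rho^2+\rho\sqrt{8\bar k}\big)\|v\|\le\frac\delta3\|v\|,$$
which implies $\mathrm{DSRIP}(8s,s_0,\delta)$.

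### B.2 Proof of Theorems 2, 3 and 4

Consider the sequence model $y=\vartheta+\xi\in\mathbb R^N$. A prior draws $\vartheta$ together with a noise law, and $\xi$ is then drawn from that law. Let $\psi$ be an auxiliary real random variable. We call two such models $\mathbf P_\pm$ a *hard pair with level $A$ and gap $\Gamma$* if the following hold.

- **(P1)** With probability tending to one, $\vartheta$ has at most $k$ nonzero entries, each of modulus at least $A$.
- **(P2)** The total variation distance between the two laws of $(y,\psi)$ tends to zero.
- **(P3)** Under $\mathbf P_\pm$, we have $\sum_i\vartheta_i=\psi+c_\pm+o_P(\Gamma)$, where $c_\pm$ are deterministic and $|c_+-c_-|=\Gamma$.

Given a hard pair, put $\rho'=\rho/\sqrt{1-\rho^2}$. Choose $\varsigma=o(\rho'\Gamma)$ such that $\rho'$ times the remainder in (P3) is $o_P(\varsigma)$. Let $\Lambda=(a\vee b)+\rho'(|c_+|+|c_-|+\Gamma)$.

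Define $\theta=\beta^*/\sigma_n$ by
$$\theta_i=\frac{\vartheta_i}{\sqrt{1-\rho^2}}\quad(i\in\mathcal J),\qquad\theta_\circ=\Lambda-\rho'c_\pm+\varsigma Z,$$
where $Z$ is an independent standard normal variable. In Section 3.1, set the other anchors equal to $\Lambda$. All remaining coordinates are zero. Outside $\mathcal J$, use independent Gaussian errors with the common variance.

With probability tending to one, $\beta^*\in\Theta(s,s_0,a,b)$ and $\beta^*_\circ\ne0$. This requires $A\ge a$ in Section 3.1 and $A\ge a\vee b$ in Section 3.2.

The observations indexed by $\mathcal J$ are $y$. The only other informative observation is
$$\mathsf Y_\circ=\theta_\circ+\rho'\sum_i\vartheta_i+\xi_\circ=\Lambda+\rho'\psi+\xi_\circ+\varsigma Z+r,\qquad r=o_P(\varsigma).$$
Conditioning on everything except $Z$ shows that deleting $r$ changes the joint law by at most $\mathbf E(1\wedge|r|/\varsigma)=o(1)$ in total variation. By (P2), the two laws of $\mathsf Y$ are therefore at distance $o(1)$.

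If $|\varsigma Z|<\rho'\Gamma/6$, an estimate within $\rho'\Gamma/3$ of $\theta_\circ$ identifies the model. Every test has average error at least $1/2-o(1)$, so
$$\mathcal R(\rho'\Gamma/3)\ge1/2-o(1). \tag{16}$$

In Section 3.1, $\Psi(N,k)\sim a_*$ and $k\wedge(N/k)\asymp K\wedge(d/s_0)$. In Section 3.2, $\Psi(N,k)\sim b_*$ and $k\wedge(N/k)\asymp s\wedge(m/s)$. In both cases $\rho'\sqrt k$ is bounded away from zero. Theorems 2 and 3 follow from (16) and Lemma 3, applied with $\epsilon/2$.

For Theorem 4, the coordinates $f_i^\top\mathsf Y$ are sufficient, so the same reduction applies. Since $\Psi(N,k)\le2\sqrt{\log N}$, the level in Lemma 4 eventually exceeds $10^{-3}a_*$ or $10^{-3}b_*$, respectively. Lemma 4 and (16) complete the proof. ∎

## Appendix C. Auxiliary lemmas for oracle equivalence

In this appendix, $V$ is a random vector such that $v^\top V$ has type $(1,\kappa)$ for every unit $v\in\Theta(s,s_0)$. The set $B$ and the vector $e$ are defined from $V$ by (8).

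**Lemma 1 (Excess over thresholds).** For $A\in\mathcal S(s,s_0)$, we have $\mathbf P(A\subset B)\le\prod_{i\in A}\pi_i$. For every $v$ with nonnegative entries,
$$\log\mathbf E\exp(v^\top e)\le\sum_{i\in\mathcal I}v_i\pi_i+\frac{\kappa^2}2\|v\|_{(K)}^2,\qquad\mathbf E\,v^\top e\le\sum_{i\in\mathcal I}v_i\pi_i .$$

*Proof.* Put $z_i=(\tau_i-1)/\kappa^2\ge1$, and take $A\in\mathcal S(s,s_0)$. Sum over the $2^{|A|}$ sign patterns, and use $\|\cdot\|_2\le\|\cdot\|_1$ in the linear term of the type bound. This gives
$$\begin{aligned}\mathbf E\exp\Big\{\sum_{i\in A}(v_i+z_i)(|V_i|-\tau_i)\Big\}&\le\prod_{i\in A}2\exp\Big\{\frac{\kappa^2}2(v_i+z_i)^2-\kappa^2z_i(v_i+z_i)\Big\}\\&=\prod_{i\in A}\pi_i\exp(\kappa^2v_i^2/2).\end{aligned} \tag{17}$$
Taking $v=0$ proves the first claim.

For $x\ge0$,
$$\exp(v_ix)\le1+v_ix\exp(v_ix)\le1+v_i\exp\{(v_i+z_i)x\}.$$
If $|B\cap\mathcal I|\le K$, multiply these inequalities over $B\cap\mathcal I$ and expand the product:
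$$\exp(v^\top e)\le\sum_{A\subset\mathcal I,\ |A|\le K}\ \prod_{i\in A}v_i\exp\{(v_i+z_i)(|V_i|-\tau_i)\}.$$
If $|B\cap\mathcal I|>K$, this still holds, because the left side equals the term $A=\emptyset$.

By (17), the expectation is at most
$$\exp\big(\kappa^2\|v\|_{(K)}^2/2\big)\prod_{i\in\mathcal I}(1+v_i\pi_i),$$
which proves the second claim. For the third, apply the second claim to $hv$, use Jensen's inequality, divide by $h$, and let $h\downarrow0$. ∎

**Lemma 2.** For suitable $C_g,C_b,K_0$ and under the assumptions of Theorem 1, the following hold with probability at least $1-6\varrho$.

- **(G1)** $|B\cap\mathcal I|\le\sqrt K$.
- **(G2)** $\|V_{B\cap G_j}\|\le\mu_g/4$ for every inactive group.
- **(G3)** $\|(\theta+V)_{A_j}\|\ge2\mu_g$ for every active group, where $A_j=\{i\in S\cap G_j:|\theta_i+V_i|\ge\mu+w\}$.

*Proof.* By Lemma 1, (6) and Markov's inequality, (G1) fails with probability at most $4\varrho$.

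The unit sphere of $\mathbb R^A$ has a $1/2$-net with at most $5^{|A|}$ points. Since $\kappa\le2$, for $A\in\mathcal S(s,s_0)$ and $x\ge1$ we obtain
$$\mathbf P(\|V_A\|>8\sqrt x)\le5^{|A|}e^{-x}. \tag{18}$$
Let $C_1=512/\epsilon^2$ and $k_1=\lceil C_1Q/L\rceil$. For large $K_0$, we have $k_1\le2C_1Q/L\le K$ and $\varrho^{k_1/2}\le e^{-2Q}$.

Consider an inactive group. By (6), $d\pi_i\le2\varrho\sqrt{s_0/s}\le2\varrho Q$ on this group. Lemma 1 and a union bound give, for large $K_0$,
$$\mathbf P(|B\cap G_j|\ge k_1)\le(2e\varrho L)^{k_1}\le\varrho^{k_1/2}\le e^{-2Q}.$$
Next apply (18) to all subsets of $G_j$ of size $k_1\wedge d$, with
$$x=k_1\log(5d)+2Q\le(4C_1+2)Q.$$
With $C_g=32\sqrt{4C_1+2}$, property (G2) fails for this group with probability at most $2e^{-2Q}$.

Now consider an active group. Let $A=S\cap G_j$ and $k_2=2k_1\vee(8\mu_g^2/L)$. If $|A|\ge k_2$, then
$$\mathbf P(|A\cap B|\ge|A|/2)\le(8\varrho)^{|A|/2}\le\varrho^{k_1/2}\le e^{-2Q}.$$
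By (5), $A\setminus B\subset A_j$. Outside this event, the norm in (G3) is therefore at least $\sqrt{|A|L/2}\ge2\mu_g$.

If $|A|<k_2$, use (18) with $x=2k_2+2Q$. With probability at least $1-e^{-2Q}$,
$$\|(\theta+V)_{A_j}\|\ge b-8\sqrt{2k_2+2Q}-(\mu+w)\sqrt{k_2}\ge b-C\sqrt Q,$$
where $C$ depends only on $\epsilon$. Take $C_b=C+2C_g$.

The failure probabilities of the $m$ groups sum to at most $2me^{-2Q}\le2/(sd)\le2\varrho$. ∎

## Appendix D. Auxiliary lemmas for the minimax lower bounds

Throughout this appendix, $k\to\infty$ and $N/k\to\infty$.

**Lemma 3.** For fixed $\epsilon\in(0,1)$, there is a hard pair with level $(1-\epsilon)\Psi(N,k)$ and gap
$$\Gamma\ge\tfrac12\sqrt k\,\{k\wedge(N/k)\}^{\epsilon/8}.$$
Its noise laws belong to $\mathcal N$ and have variance $\epsilon/2$.

*Proof.* We construct a model in which $y_i$ is almost symmetric although $\vartheta_i$ has nonzero mean. Set $v=\epsilon/2$ and
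$$x_0=(1-v)\sqrt{2\log(N/\sqrt k)},\qquad x_1=(1-v)\sqrt{\log k},\qquad\bar x=x_0+x_1.$$
Let $H=k^{1/2+\epsilon/8}\wedge\{(kN)^{1/4}/x_0\}$, which tends to infinity. Define
$$p_1=\frac k{4N},\qquad q_1=\frac Hk,\qquad p_0=1-p_1(2-q_1),\qquad q_0=\frac{p_1q_1}{p_0}\le\frac HN.$$
For $l=0,1$, let $I_l$ be a Bernoulli$(q_l)$ variable and put $v_l=x_l^2q_l(1-q_l)$. Both $v_0$ and $v_1$ tend to zero.

Under $\mathbf P_+$, each coordinate independently follows one row of the table below. All Bernoulli and normal variables are independent. The label $J_i$ is used only in the analysis.

| Probability | $\vartheta_i$ | $\xi_i$ | $J_i$ |
|---|---|---|---|
| $p_0$ | $0$ | $x_0(I_0-q_0)+N(0,v-v_0)$ | $0$ |
| $p_1$ | $N(-\bar x+q_1x_1,\ v_1)$ | $x_1(I_1-q_1)+N(0,v-v_1)$ | $I_1-1$ |
| $p_1(1-q_1)$ | $\bar x$ | $N(0,v)$ | $1$ |

The model $\mathbf P_-$ reverses the signs of $\vartheta$, $\xi$ and $J$. In both models, $\psi=\bar x\sum_iJ_i$.

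*The noise laws.* Given the rows and $\vartheta$, the errors are independent and centered, with variance $v$. The Kearns–Saul inequality [13] states that a Bernoulli$(q)$ variable $I$ satisfies
$$\log\mathbf Ee^{z(I-q)}\le\frac{(1-2q)z^2}{4\log\{(1-q)/q\}}\quad\text{for all real }z.$$
For small $q$, the right side is at most $z^2/\{4\log(1/q)\}$. Our choice of $H$ gives
$$2\log(1/q_1)\ge(1-\epsilon/4)\log k,\qquad\log(1/q_0)\ge(1-\epsilon/4)\log(N/\sqrt k).$$
Each jump term therefore has sub-Gaussian variance proxy at most $(1-v)^2/(1-\epsilon/4)\le1-v$. Hence every error is 1-sub-Gaussian.

Each error also differs from an $N(0,v)$ variable by a centered term of vanishing variance, independently across coordinates. This proves the normality of the oracle claimed after Theorem 2.

*Property (P1).* The number of nonzero entries is binomial with mean at most $k/2$, so it is at most $k$ with probability tending to one. Also $q_1x_1\to0$ and $v_1\log k\to0$. Thus, with probability tending to one, all nonzero entries have modulus at least $\bar x-1\ge(1-\epsilon)\Psi(N,k)$.

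*Property (P2).* Under both models, each of the events $J_i=\pm1$ has probability $p_1(1-q_1)$, and on it $y_i\sim N(\pm\bar x,v)$. Under $\mathbf P_+$, the part of the law of $y_i$ on $\{J_i=0\}$ is
$$p_1q_1N(-x_0,v)+p_1q_1N(x_0-x_0q_0,\ v-v_0)+p_0(1-q_0)N(-x_0q_0,\ v-v_0).$$
Under $\mathbf P_-$, it is the reflection of this measure.

Match the first component with the reflected second, the second with the reflected first, and the third with its own reflection. By convexity, the Kullback–Leibler divergence between the two laws of $(y_i,J_i)$ is at most
$$C_\epsilon(x_0^2q_0^2+q_0v_0^2)\le2C_\epsilon x_0^2q_0^2 .$$
The sum over the $N$ coordinates is at most $2C_\epsilon x_0^2H^2/N\le2C_\epsilon\sqrt{k/N}$, which tends to zero. Pinsker's inequality gives (P2).

*Property (P3).* Under $\mathbf P_+$,
$$\mathbf E(\vartheta_i-\bar xJ_i)=-p_1q_1x_0=-\frac{Hx_0}{4N}.$$
Since $x_1\le x_0$, we also have
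$$\mathbf E(\vartheta_i-\bar xJ_i)^2\le p_1q_1(2x_1^2+\bar x^2+v_1)\le\frac{CHx_0^2}N .$$
As $H\to\infty$, Chebyshev's inequality gives (P3) with $c_\pm=\mp Hx_0/4$. The gap $\Gamma=Hx_0/2$ has the stated size. ∎

The last lemma uses moment matching, in the manner of [7, 14].

**Lemma 4.** With standard Gaussian errors, there is a hard pair with level $A=\sqrt{\log N}/400$ and gap $\Gamma\ge\sqrt k\,\{k\wedge(N/k)\}^{1/8}$.

*Proof.* Take $k$ large enough that $A\ge1$. Let $D=\lfloor(\log k)/20\rfloor$ and $z_l=1+l/D$ for $0\le l\le D$. Let $h_l$ be the Lagrange weights that evaluate a polynomial of degree at most $D$ at zero from its values at these nodes. Then
$$\sum_l|h_l|\le\sum_l\frac{2^DD^D}{l!\,(D-l)!}\le11^D\le k^{0.12}.$$

Consider the signed measure $\nu=\sum_l(h_l/z_l)\delta_{Az_l}$, with positive and negative parts $\nu_\pm$. Its moments satisfy $m_1=A$ and $m_j=0$ for $2\le j\le D+1$. For every $j$, we have $|m_j|\le11^D(2A)^j$.

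Put $H=k^{5/8}\wedge\{(kN)^{1/4}/A\}$, so that $H\ge k^{1/4}$. Under $\mathbf P_\pm$, draw the $\vartheta_i$ independently from $(H/N)\nu_\pm$, with the remaining mass at zero. Take $\psi=0$.

The expected number of nonzero entries is at most $11^DH=o(k)$, which gives (P1). The two means of $\sum_i\vartheta_i$ differ by $\Gamma=HA$, which has the stated size. The variances are at most $4A^211^DH=o(\Gamma^2)$, which gives (P3).

Both marginal densities of $y_i$ are at least half the standard normal density. By the Hermite expansion, $N$ times their $\chi^2$ divergence is at most
$$\frac{2H^2}N\sum_{j\ge1}\frac{m_j^2}{j!}\le2\sqrt{\frac kN}\,(1+\Sigma),\qquad\Sigma=121^D\sum_{j\ge D+2}\frac{(4A^2)^j}{j!}.$$
There are two cases.

- If $N\ge k^2$, then $\sqrt{k/N}\le N^{-1/4}$ and $\Sigma\le N^{0.12}e^{4A^2}\le N^{0.13}$.
- If $N<k^2$, then $A^2\le(D+1)/4000$. Each term of the series is at most $300^{-j}$, so $\Sigma\le1$.

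In both cases the bound tends to zero, which proves (P2). ∎
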